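# Minimax-Optimal PAC-Bayesian Learning of Optimization Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much convergence speed and convergence probability must be lost when an optimization algorithm is learned from $N$ problem instances. The benchmark is any distribution over hyperparameters with Kullback–Leibler divergence at most $\rho N$ from the prior. In geometric mean, our learned algorithm needs at most $e^{\Psi(\rho)}$ times as many iterations as the benchmark, where
$$\Psi(\rho)=\min_{0<a<1}\frac{\rho+\log\Gamma(1-a)}{a}-\gamma$$
and $\gamma$ is Euler's constant. No boundedness, moment or convergence assumption is needed. The algorithm divides its iterations among several posterior samples in Poisson–Dirichlet proportions. We also find the largest convergence probability that can be guaranteed within a given multiple of the benchmark's iteration budget. Both results are optimal, including all constants, for every $\rho>0$ as $N\to\infty$. The lower bounds hold for every learner and every first-order method it may return, even when the benchmark is Gradient Descent on smooth, strongly convex functions of one variable.

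## 1 Introduction

Suppose that we repeatedly have to solve
$$\min_{x\in\mathbb R^d}\ \ell(x,\theta),$$
where $\theta$ is drawn from an unknown distribution. We have $N$ training instances and an iterative algorithm with hyperparameters $\alpha$. Examples are the Heavy-ball method, with its step-size and momentum, and an update rule given by a neural network. Let $T(\alpha,\theta)\in\{1,2,\dots,\infty\}$ be the number of iterations until a stopping test is passed.

Sucker and Ochs (2022) proposed to learn a distribution over $\alpha$ by minimizing a PAC-Bayes bound. They observed that fast hyperparameters sometimes diverge, so that speed and convergence probability compete. Their work leaves two questions.

i) *Can one learn without controlling divergence?* Their bounds require either an a priori convergence estimate or conditioning on convergence. In both cases the divergence from the prior is weighted by a second moment, which can be arbitrarily large.

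ii) *What is the best possible trade-off?* An upper bound for one learning procedure does not show which combinations of speed, convergence probability and sample size are attainable.

We answer both. An optimization algorithm can test its own iterates, so it can share its budget among several runs and stop when the first one succeeds. Sharing helps when running times vary widely, and it is useless when they are memoryless. We show that the memoryless case is exactly the worst one for learning. This is where the Gamma function comes from: $\Gamma(1-a)=\mathbb E[E^{-a}]$ for a standard exponential variable $E$.

### 1.1 Our Contributions

- We prove a PAC-Bayes bound for the logarithm of the iteration count, in which the variance term is replaced by a universal constant (Theorem 6.3).
- We give the exact trade-off between convergence probability, iteration budget and sample size (Theorem 6.6). One learned algorithm competes with all hyperparameters at all budgets simultaneously (Corollary 6.7).
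- We prove matching lower bounds against all learned first-order methods. We also show that no cost growing faster than the logarithm admits a distribution-free guarantee (Theorem 7.2).

## 2 Related Work

**Learning-to-Optimize with Guarantees.** The framework of Sucker and Ochs (2022) was developed further by Sucker, Fadili and Ochs (2025) and extended to stopping times by Sucker and Ochs (2024). Sambharya and Stellato (2025) give PAC-Bayes bounds for the probability of reaching a tolerance. Ranjan, Park and Stellato (2026) take a distributionally robust approach. *We determine the best guarantee that any learner can have in terms of the divergence from the prior.*

**Learning with Running Times.** Gupta and Roughgarden (2017) and Sharma (2025) bound the sample complexity of step-size tuning by a polynomial in the maximal number of iterations. Sharma (2026) gives fat-shattering lower bounds for the capped iteration count. Kleinberg, Leyton-Brown and Lucier (2017) handle heavy tails by capping a fraction of the instances, and Streeter and Golovin (2008) learn schedules for finitely many solvers. *Our bound in expectation needs no cap, and our lower bounds also cover learners that leave the given family of algorithms.*

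**Restarts and Time-Sharing.** Time-sharing goes back to Levin (1973), and Wiering and Schmidhuber (1996) adapt its weights from experience. Luby, Sinclair and Zuckerman (1993) construct a universal restart strategy with logarithmic overhead. Zamir (2023) obtains expected time $O(e^{\mathbb E\log T})$, a result generalized by Scaman (2023). Our time shares follow the Poisson–Dirichlet law of Pitman and Yor (1997). The race between marked Poisson points also underlies the sampling scheme of Li and El Gamal (2018). *To our knowledge, the use of this law as a schedule and its exact optimality are new.*

**Fast Rates.** The progressive mixture of Section 5 is classical (Barron, 1987; Catoni, 2004; Juditsky, Rigollet and Tsybakov, 2008). The closest predecessor of Theorem 6.6 is due to Bhaskara et al. (2023), who obtain horizon-independent regret from the better of two probes. Joshi et al. (2025) find a gain of order $\log m$ from $m$ attempts when learning from demonstrations. Our lower bounds use randomly generated competitors, as in Vovk (1998), and the soft-covering argument of Wyner (1975) and Han and Verdú (1993). *We identify the entire optimal curve and show that first-order access to a convex objective cannot improve it.*

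## 3 Preliminaries and Notation

We write $x\wedge y=\min\{x,y\}$, $D_{KL}$ for the Kullback–Leibler divergence, and $\mathrm{kl}(p\Vert q)$ for its value on two Bernoulli laws. The digamma function is $\psi=\Gamma'/\Gamma$. Throughout, $E$ is a standard exponential variable, so $\mathbb E\log E=\psi(1)=-\gamma$. We set $e^{-\infty}=0$.

The Donsker–Varadhan formula states that, for a probability measure $\mathbb P$ and a measurable $g$ with values in $[0,\infty]$,
$$-\log\mathbb E_{\mathbb P}[e^{-g}]=\inf_{\mathbb Q}\ \big\{\mathbb E_{\mathbb Q}[g]+D_{KL}(\mathbb Q\Vert\mathbb P)\big\}.\tag{1}$$

The next lemma combines Campbell's theorem and the marking theorem (Kingman, 1993).

**Lemma 3.1.** *Let $a\in(0,1)$, and let $\xi_1>\xi_2>\cdots$ be the points of a Poisson process on $(0,\infty)$ with intensity $ax^{-a-1}dx$. Let $X_1,X_2,\dots$ be i.i.d. with values in $[1,\infty]$, independent of the process. Then $W=\sum_i\xi_i$ is almost surely finite, and for $y>0$,*
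$$\mathbb E[e^{-yW}]=e^{-\Gamma(1-a)y^a},\qquad \mathbb P\{X_i>y\xi_i\text{ for all }i\}=e^{-\mathbb E[X_1^{-a}]\,y^a}.$$

We also need a parametrization of the function $\Psi$ from the abstract.

**Lemma 3.2.** *The map $a\mapsto\rho_a:=-a\psi(1-a)-\log\Gamma(1-a)$ is a continuous increasing bijection from $(0,1)$ to $(0,\infty)$. The minimum defining $\Psi(\rho_a)$ is attained at $a$, and*
$$\Psi(\rho_a)=-\gamma-\psi(1-a).$$

The proof is in Appendix A.1.

**Remark 3.3.** Expanding at $a=0$ and $a=1$ gives $\Psi(\rho)\sim\pi\sqrt{\rho/3}$ as $\rho\to0$ and $e^{\Psi(\rho)}\sim e^{1-\gamma}\rho e^{\rho}$ as $\rho\to\infty$. The factor $e^{\Psi(\rho)}$ is about $1.19$ at $\rho=0.009$, exactly $4$ at $\rho_{1/2}\approx0.409$, and about $13$ at $\rho=1.1$.

## 4 Problem Setup

All our upper bounds hold under the following assumption alone.

**Assumption 1.** The instance space $\Theta$ and the hyperparameter space $\mathcal H$ are Polish. The dataset $\mathfrak D_N=(\mathfrak S_1,\dots,\mathfrak S_N)$ and the new instance $\mathfrak S$ are i.i.d. The prior $\mathbb P_{\mathfrak H}$ on $\mathcal H$ does not depend on them. The stopping time $T:\mathcal H\times\Theta\to\{1,2,\dots,\infty\}$ is measurable. The stopping test can be evaluated during a run, and runs can be paused and resumed.

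A typical test is $\Vert\nabla\ell(x^{(k)},\theta)\Vert\le\mathrm{tol}$. Randomized algorithms are covered by including their seed in $\alpha$. We abbreviate $D(\mathbb Q)=D_{KL}(\mathbb Q\Vert\mathbb P_{\mathfrak H})$.

**Definition 4.1.** For a cost $c:\{1,2,\dots,\infty\}\to[0,\infty]$, the *risk* and the *empirical risk* are
$$\mathcal R(\alpha)=\mathbb E\big[c(T(\alpha,\mathfrak S))\big],\qquad\hat{\mathcal R}(\alpha)=\frac1N\sum_{i=1}^Nc(T(\alpha,\mathfrak S_i)).$$

**Definition 4.2.** A *schedule* for a distribution $\mathbb Q$ draws independent hyperparameters $\alpha_1,\alpha_2,\dots$ from $\mathbb Q$. At each step it performs one iteration of one of the corresponding runs. Its stopping time $\hat T$ is the total number of iterations, **summed over all runs**, until some run passes the test. If none does, then $\hat T=\infty$.

**Remark 4.3.** A single run cannot give an assumption-free guarantee for $c=\log$. Take $\mathcal H=\{1,2\}$ and three instances $\theta_0,\theta_1,\theta_2$. Let $T(2,\theta_1)=T(1,\theta_2)=\infty$, and let $T=1$ otherwise. The $j$-th candidate distribution gives mass $1/(2N)$ to $\theta_j$ and the rest to $\theta_0$. Under it, hyperparameter $j$ has risk zero. With probability at least $1/2$, however, the data contain only $\theta_0$. For one of the two distributions, any learner that commits to one hyperparameter therefore has infinite risk with probability at least $1/4$.

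## 5 General PAC-Bayesian Theorem

Fix a cost $c$ and $\lambda>0$. For $i=0,\dots,N$, define the Gibbs posteriors by
$$\frac{d\mathbb Q_i}{d\mathbb P_{\mathfrak H}}(\alpha)=\frac1{Z_i}\exp\Big(-\lambda\sum_{k\le i}c(T(\alpha,\mathfrak S_k))\Big),$$
where $Z_i$ is the normalizing constant. If $Z_i=0$, set $\mathbb Q_i=\mathbb P_{\mathfrak H}$. The distribution that we learn is their average
$$\bar{\mathbb Q}_\lambda=\frac1N\sum_{i=0}^{N-1}\mathbb Q_i .$$

**Definition 5.1.** The *mix loss* and the *mix risk* of a distribution $\mathbb Q$ are
$$\mathrm{mix}_\lambda(\mathbb Q,\theta)=-\frac1\lambda\log\mathbb E_{\alpha\sim\mathbb Q}\big[e^{-\lambda c(T(\alpha,\theta))}\big],\qquad\mathcal M_\lambda(\mathbb Q)=\mathbb E_{\mathfrak S}\big[\mathrm{mix}_\lambda(\mathbb Q,\mathfrak S)\big].$$

The following is the classical progressive-mixture bound. We prove it in Appendix A.2 in a form that allows infinite costs.

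**Theorem 5.2.**

i) *For every $\mathbb Q$,*
$$\mathbb E_{\mathfrak D_N}\big[\mathcal M_\lambda(\bar{\mathbb Q}_\lambda)\big]\le\mathbb E_{\mathbb Q}[\mathcal R]+\frac{D(\mathbb Q)}{\lambda N}.$$

ii) *Let $c\le B<\infty$, let $\Lambda\subset(0,\infty)$ be finite, and let $\epsilon\in(0,1)$. With probability at least $1-\epsilon$, for all $\lambda\in\Lambda$ and all $\mathbb Q$,*
$$\mathcal M_\lambda(\bar{\mathbb Q}_\lambda)\le\mathbb E_{\mathbb Q}[\hat{\mathcal R}]+\frac{D(\mathbb Q)}{\lambda N}+B\sqrt{\frac{\log(|\Lambda|/\epsilon)}{2N}}.$$

The mix risk can be far smaller than the risk of one posterior sample. Moment assumptions normally serve to bound this gap. We will instead construct schedules whose cost is controlled by the mix loss itself.

## 6 Learning Optimization Algorithms with Optimal Guarantees

### 6.1 Convergence Speed

Fix a cap $t\in\{1,2,\dots,\infty\}$ and take $c(k)=\log(k\wedge t)$. For $t=\infty$, the quantity $e^{\mathcal R(\alpha)}$ is the geometric mean of the iteration count. For finite $t$, put $p(\alpha)=\mathbb P\{T(\alpha,\mathfrak S)\le t\}$. Then
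$$\mathcal R(\alpha)=p(\alpha)\,\mathbb E[\log T\mid T\le t]+(1-p(\alpha))\log t.$$
Thus $t$ sets the price of non-convergence relative to the speed on the convergent instances.

**Definition 6.1.** The *Poisson–Dirichlet schedule* with parameter $a\in(0,1)$ draws the points $\xi_i$ of Lemma 3.1. It gives the $k$-th iteration of run $i$ the time stamp $k/\xi_i$ and executes all iterations in the order of their stamps.

Run $i$ therefore receives the share $\xi_i/W$ of the budget in the long run. The points can be generated when needed as $\xi_i=(E_1+\dots+E_i)^{-1/a}$, with independent standard exponentials $E_j$. Only finitely many runs have been started at any time.

**Lemma 6.2.** *For every $\mathbb Q$ and every instance $\theta$, this schedule satisfies*
$$\mathbb E\big[\log(\hat T\wedge t)\big]\le\mathrm{mix}_a(\mathbb Q,\theta)+\frac{\log\Gamma(1-a)}a-\gamma .$$

The proof is in Appendix A.3. Integrating over $\theta$ and applying Theorem 5.2 gives our first main result.

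**Theorem 6.3.** *Let $\hat T_a$ be the stopping time on $\mathfrak S$ of the Poisson–Dirichlet schedule with parameter $a$ for $\bar{\mathbb Q}_a$.*

i) *For every $t\le\infty$, every $a\in(0,1)$ and every $\mathbb Q$,*
$$\mathbb E\big[\log(\hat T_a\wedge t)\big]\le\mathbb E_{\mathbb Q}[\mathcal R]+\frac{D(\mathbb Q)/N+\log\Gamma(1-a)}a-\gamma .$$
*In particular, if $a$ is chosen with $\rho_a=\rho$, then*
$$\mathbb E\big[\log(\hat T_a\wedge t)\big]\le\inf_{D(\mathbb Q)\le\rho N}\mathbb E_{\mathbb Q}[\mathcal R]+\Psi(\rho).\tag{2}$$

ii) *Let $t<\infty$ and let $\Lambda\subset(0,1)$ be finite. With probability at least $1-\epsilon$, for all $a\in\Lambda$ and all $\mathbb Q$,*
$$\mathbb E\big[\log(\hat T_a\wedge t)\,\big|\,\mathfrak D_N\big]\le\mathbb E_{\mathbb Q}[\hat{\mathcal R}]+\frac{D(\mathbb Q)/N+\log\Gamma(1-a)}a-\gamma+\log t\,\sqrt{\frac{\log(|\Lambda|/\epsilon)}{2N}}.$$

For comparison, apply the bound of Sucker and Ochs (2022) to this cost, with $\log t$ as the a priori estimate. For $D(\mathbb Q)=\rho N$ and large $N$, it loses a factor $t^{\sqrt{2\rho}}$ in geometric mean. Our factor $e^{\Psi(\rho)}$ does not depend on $t$.

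As in their work, minimizing the PAC-bound is a one-dimensional problem. By (1), the infimum over $\mathbb Q$ of $\mathbb E_{\mathbb Q}[\hat{\mathcal R}]+D(\mathbb Q)/(aN)$ equals $-(aN)^{-1}\log Z_N$. Part ii) therefore allows $a$ to be chosen from the data, without knowing $\rho$.

**Remark 6.4.** Training never has to decide whether a run diverges. To sample from $\mathbb Q_i$ when $Z_i>0$, draw $\alpha$ from the prior and independent uniform variables $U_1,\dots,U_i$ on $(0,1)$. Accept $\alpha$ if $T(\alpha,\mathfrak S_k)\wedge t\le U_k^{-1/a}$ for all $k\le i$. Each check takes finitely many iterations and succeeds with probability $(T\wedge t)^{-a}$.

### 6.2 Convergence Probability

Now fix a deadline $t\in\mathbb N$ and take $c(k)=\mathbf 1\{k>t\}$. Write
$$p_t(\mathbb Q)=\mathbb E_{\alpha\sim\mathbb Q}\big[\mathbb P\{T(\alpha,\mathfrak S)\le t\}\big].$$
We allow the learned algorithm to be slower by a factor $m\in\mathbb N$. It draws $m$ samples from $\bar{\mathbb Q}_\lambda$ and runs each for at most $t$ iterations.

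**Definition 6.5.** For $p\in(0,1)$ and $\rho>0$, the *trade-off function* is
$$G_m(p,\rho)=\inf\Big\{\sum_rw_r\big(1-(1-q_r)^m\big)\ :\ \sum_rw_rp_r\ge p,\ \ \sum_rw_r\,\mathrm{kl}(p_r\Vert q_r)\le\rho\Big\}.$$
The infimum is over finite probability vectors $(w_r)$ and numbers $p_r,q_r\in(0,1)$.

One can read $r$ as a type of instance, $p_r$ as the success probability of the benchmark on that type, and $q_r$ as that of a competitor which the data cannot rule out. By joint convexity of $\mathrm{kl}$, we have $G_1(p,\rho)=\min\{q:\mathrm{kl}(p\Vert q)\le\rho\}$. This is the curve in the PAC-Bayes bound of Seeger (2002).

For $m\ge2$, let $\lambda_m$ be the positive solution of $(e^\lambda-1)/\lambda=m$. Then $\lambda_m>\log m$ and $\lambda_2\approx1.256$.

**Theorem 6.6.**

i) *For all $m,p,\rho$ there is a $\lambda>0$, depending only on these numbers, with the following property. If some $\mathbb Q$ satisfies $p_t(\mathbb Q)\ge p$ and $D(\mathbb Q)\le\rho N$, then*
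$$\mathbb P\{\hat T\le mt\}\ge G_m(p,\rho).\tag{3}$$

ii) *For $m\ge2$ and $\lambda=\lambda_m$, every $\mathbb Q$ satisfies*
$$\mathbb P\{\hat T\le mt\}\ge p_t(\mathbb Q)-\frac{D(\mathbb Q)}{N\lambda_m}.$$
*Moreover, $G_m(p,\rho)=p-(1+o(1))\rho/\lambda_m$ as $\rho\to0$.*

The probabilities are over the data, the new instance and the schedule. The proof is in Appendix A.4. In particular, the loss in convergence probability is at most $D(\mathbb Q)/(N\log m)$. Doubling the training set has the same effect on this bound as squaring the number of runs.

### 6.3 All Deadlines at Once

The best hyperparameters depend on the deadline: aggressive ones suit short deadlines, and conservative ones suit long deadlines. The user need not choose between them.

**Corollary 6.7.** *For every $m\ge2$ there is one learned algorithm such that, for all $t\in\mathbb N$ and all $\mathbb Q$,*
$$\mathbb P\{\hat T\le4mt\}\ge p_t(\mathbb Q)-\frac{D(\mathbb Q)}{N\lambda_m}.$$

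*Proof.* Run the algorithms of Theorem 6.6 ii) for the deadlines $1,2,4,\dots$ in succession. Choose $i$ with $t\le2^i<2t$. The stage with deadline $2^i$ ends after at most $m(2^{i+1}-1)<4mt$ iterations in total, and $p_{2^i}(\mathbb Q)\ge p_t(\mathbb Q)$. ∎

## 7 Lower Bounds

Our schedules use the given algorithm as a black box. We now show that (2) and (3) cannot be improved by exploiting convexity, by combining gradients from different runs, or by learning a different update rule.

**Definition 7.1.** A *step-size problem of size $n$* consists of a tolerance $\mathrm{tol}>0$ and a set $\mathcal H\subset[0.99,1)$ of $n$ step-sizes, with the uniform prior. Its instances are functions $f\in C^\infty(\mathbb R)$ with $3/4\le f''\le5/4$. The parametric algorithm is Gradient Descent,
$$x^{(0)}=1,\qquad x^{(k+1)}=x^{(k)}-\tau f'(x^{(k)}),\qquad\tau\in\mathcal H .$$

A *learner* receives complete descriptions of $N$ training functions and a random seed. On a new function $f$, it produces points $x^{(1)},x^{(2)},\dots$. Each $x^{(k)}$ may be any measurable function of the learner's input and of the values of $f$ and $f'$ at $x^{(0)},\dots,x^{(k-1)}$.

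In both cases, the stopping time is the first $k\ge1$ with $|f'(x^{(k)})|\le\mathrm{tol}$.

The algorithms of Section 6 are learners in this sense. If $n\le e^{\rho N}$, then every point mass on $\mathcal H$ has $D(\mathbb Q)\le\rho N$ and is an admissible benchmark.

**Theorem 7.2.** *Fix $\rho,\eta>0$ and one of the three cases below. For all sufficiently large $N$ there is a step-size problem of size $\lfloor e^{\rho N}\rfloor$ such that, for every learner, there are a distribution of instances and a step-size $\tau\in\mathcal H$ with the stated property.*

i) *(Speed.) The stopping time $T(\tau,\mathfrak S)$ is bounded, and*
$$\mathbb E[\log\hat T]\ge\mathbb E[\log T(\tau,\mathfrak S)]+\Psi(\rho)-\eta .$$

ii) *(Probability.) Given $m\in\mathbb N$, $p\in(0,1)$ and any sufficiently large deadline $t$,*
$$\mathbb P\{T(\tau,\mathfrak S)\le t\}\ge p\qquad\text{and}\qquad\mathbb P\{\hat T\le mt\}\le G_m(p,\rho)+\eta .$$

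iii) *(Faster-growing costs.) Given a non-decreasing cost $c$ with $\limsup_{k\to\infty}c(k)/\log k=\infty$,*
$$T(\tau,\mathfrak S)\le2\ \text{ almost surely}\qquad\text{and}\qquad\mathbb E[c(\hat T)]\ge1/\eta .$$

Part iii) explains why we measure speed by the geometric mean. No analogue of (2) holds for the arithmetic mean, or for any positive moment of the iteration count.

All three parts follow from one construction, which forces a memoryless running time on the learner. Let $\mathrm{Geo}_M(h)$ be the law of the index of the first success in $M$ independent Bernoulli($h$) trials. The index is $\infty$ if all trials fail.

**Lemma 7.3.** *Let $M,K\in\mathbb N$ and $\eta\in(0,1)$. Let $(w_r)$ be a finite probability vector, let $h_r\in(0,1)$, and let $F_r$ be laws on $\{1,\dots,M,\infty\}$ with*
$$\sum_rw_r\,D_{KL}\big(F_r\Vert\mathrm{Geo}_M(h_r)\big)<\rho.\tag{4}$$
*For all sufficiently large $N$ there are a step-size problem $\mathcal H=\{\tau_1,\dots,\tau_n\}$ with $n=\lfloor e^{\rho N}\rfloor$ and distributions $P_1,\dots,P_n$ of instances such that:*

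a) *Under $P_j$, we have $T(\tau_j,\mathfrak S)\le1+I_j$, where $I_j$ has law $\sum_rw_rF_r$.*

b) *If $j$ is uniform, and the data and the new instance are then drawn from $P_j$, every learner satisfies*
$$\mathbb P\{\hat T>k\}\ge\sum_rw_r(1-h_r)^k-\eta\qquad\text{for }k=1,\dots,K .$$

The lemma is proved in Appendix A.5 and the theorem in Appendix A.6.

## 8 Conclusion

For large training sets, the worst-case cost of learning an optimization algorithm is determined by the single number $\rho=D(\mathbb Q)/N$. The learner loses the factor $e^{\Psi(\rho)}$ in speed. With $m$ times the benchmark's budget, it retains the convergence probability $G_m(p,\rho)$. Divergent hyperparameters do not make either value worse: the upper bounds allow arbitrary divergence, while every step-size in the lower bounds converges on every instance.

**Limitations.** Our results concern the number of training instances and the iterations spent on a new instance. Sampling from the posterior can be expensive, and paused runs occupy memory. The high-probability form of the speed bound needs a finite cap. The lower bounds are asymptotic in $N$ and use specially built functions with a very small tolerance, so structured families such as quadratics can be easier. We have not tested the schedules numerically.

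## A Missing Proofs

### A.1 Proof of Lemma 3.2

The derivative of $\rho_a$ is $a\psi'(1-a)>0$, and $\rho_a\to0$ as $a\to0$. As $a\to1$, we have $-\psi(1-a)\sim(1-a)^{-1}$, while $\log\Gamma(1-a)\sim-\log(1-a)$. Hence $\rho_a\to\infty$. Furthermore,
$$\frac{d}{da}\,\frac{\rho+\log\Gamma(1-a)}a=\frac{\rho_a-\rho}{a^2}.$$
The minimum is therefore attained where $\rho_a=\rho$, and substitution gives the stated value. ∎

### A.2 Proof of Theorem 5.2

Put $Y_i=\mathrm{mix}_\lambda(\mathbb Q_{i-1},\mathfrak S_i)\ge0$. If $Z_{i-1}>0$, then $Y_i=-\lambda^{-1}\log(Z_i/Z_{i-1})$. Telescoping and applying (1) gives, for every $\mathbb Q$,
$$\frac1N\sum_{i=1}^NY_i=-\frac{\log Z_N}{\lambda N}\le\mathbb E_{\mathbb Q}[\hat{\mathcal R}]+\frac{D(\mathbb Q)}{\lambda N}.\tag{5}$$
If $Z_N=0$, all three expressions are infinite.

The mix risk is convex in its argument, because $-\log$ is convex. Since $\mathbb Q_{i-1}$ depends only on the first $i-1$ instances,
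$$\mathcal M_\lambda(\bar{\mathbb Q}_\lambda)\le\frac1N\sum_{i=1}^N\mathcal M_\lambda(\mathbb Q_{i-1})=\frac1N\sum_{i=1}^N\mathbb E[Y_i\mid\mathfrak S_1,\dots,\mathfrak S_{i-1}].\tag{6}$$
Taking expectations in (5) and (6) proves i).

If $c\le B$, then $Y_i\in[0,B]$. By the Azuma–Hoeffding inequality, the right-hand side of (6) exceeds $N^{-1}\sum_iY_i+s$ with probability at most $e^{-2Ns^2/B^2}$. A union bound over $\Lambda$, together with (5), proves ii). ∎

### A.3 Proof of Lemma 6.2

Put $X_i=T(\alpha_i,\theta)\wedge t$ and $\mu=\mathbb E[X_1^{-a}]$. Then $\mathrm{mix}_a(\mathbb Q,\theta)=-a^{-1}\log\mu$, so we may assume $\mu>0$.

The number of iterations with stamp at most $s$ is $\sum_i\lfloor s\xi_i\rfloor\le sW$. Run $i$ passes the test at stamp $T(\alpha_i,\theta)/\xi_i$, so $\hat T\le W\,T(\alpha_i,\theta)/\xi_i$. Also $t\le Wt/\xi_i$, since $\xi_i\le W$. Therefore
$$\hat T\wedge t\le WY,\qquad\text{where }Y=\min_iX_i/\xi_i .$$
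The minimum exists because $X_i\ge1$ and $\xi_i\to0$.

Let $E$ be independent of $W$. By Lemma 3.1,
$$\mathbb P\{Y>y\}=e^{-\mu y^a},\qquad\mathbb P\{E/W>y\}=\mathbb E[e^{-yW}]=e^{-\Gamma(1-a)y^a}.$$
Thus $\mu Y^a$ and $\Gamma(1-a)(E/W)^a$ are both standard exponential. In particular, $\log Y$ and $\log W$ are integrable. Equating the expected logarithms of these two variables gives
$$\log\mu+a\,\mathbb E\log Y=\log\Gamma(1-a)-a\gamma-a\,\mathbb E\log W .$$
The variables $W$ and $Y$ are dependent, but the expectation of $\log(WY)$ involves only their marginal laws. Hence
$$\mathbb E\log(WY)=-\frac{\log\mu}a+\frac{\log\Gamma(1-a)}a-\gamma.\qquad∎$$

### A.4 Proof of Theorem 6.6

For $q\in[0,1]$, define
$$\phi(q)=1-(1-q)^m,\qquad\kappa_\lambda(q)=\log\big(1+q(e^\lambda-1)\big).$$
For $q\in(0,1)$, formula (1) gives
$$\kappa_\lambda(q)=\max_{p'\in(0,1)}\big\{\lambda p'-\mathrm{kl}(p'\Vert q)\big\}.\tag{7}$$

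Let $\mathfrak q=\bar{\mathbb Q}_\lambda\{\alpha:T(\alpha,\mathfrak S)\le t\}$. Then $\mathbb P\{\hat T\le mt\}=\mathbb E[\phi(\mathfrak q)]$, and the mix loss equals $1-\kappa_\lambda(\mathfrak q)/\lambda$. Theorem 5.2 i) becomes
$$\mathbb E[\kappa_\lambda(\mathfrak q)]\ge\lambda\,p_t(\mathbb Q)-D(\mathbb Q)/N.\tag{8}$$

*Part i).* Mixing two feasible families in Definition 6.5 shows that $G_m$ is convex on $(0,1)\times(0,\infty)$. It is also finite, non-decreasing in $p$ and non-increasing in $\rho$. Hence it is continuous, and at $(p,\rho)$ it has a subgradient $(u,-v)$ with $u,v\ge0$.

Write $G=G_m(p,\rho)$. For $p',q\in(0,1)$ and $\rho'>\mathrm{kl}(p'\Vert q)$, a family with one member shows that $\phi(q)\ge G_m(p',\rho')$. Apply the subgradient inequality and let $\rho'$ decrease to $\mathrm{kl}(p'\Vert q)$. This gives
$$\phi(q)\ge G+u(p'-p)-v\big(\mathrm{kl}(p'\Vert q)-\rho\big).\tag{9}$$

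If $u=0$, take $p'=q\to0$ in (9). If $v=0$, take $p'=p$ and $q\to0$. Either way $G=0$, and (3) is trivial.

Otherwise set $\lambda=u/v$. Maximizing (9) over $p'$ and using (7) yields
$$\phi(q)\ge G+v\big(\kappa_\lambda(q)-\lambda p+\rho\big).$$
By continuity this holds on $[0,1]$. Substituting $\mathfrak q$, taking expectations and using (8) proves (3).

*Part ii).* Let $\lambda=\lambda_m$. The numbers $\pi_k=(1-e^{-\lambda})^k/(\lambda k)$, $k\ge1$, sum to one and have mean $(e^\lambda-1)/\lambda=m$. The logarithmic series and Jensen's inequality give
$$1-\frac{\kappa_\lambda(q)}\lambda=-\frac1\lambda\log\big(1-(1-e^{-\lambda})(1-q)\big)=\sum_{k\ge1}\pi_k(1-q)^k\ge(1-q)^m .$$
Thus $\phi\ge\kappa_\lambda/\lambda$. Together with (8), this proves the bound. Together with (7), it gives $G_m(p,\rho)\ge p-\rho/\lambda$.

For the reverse estimate, take $q$ small and use two types. The first has $(p_1,q_1)=(e^\lambda q,q)$ and weight $w=(1-p)/(1-p_1)$. The second has $p_2=q_2$, which we let tend to $1$. By continuity of $G_m$ and $\phi(q)\le mq$,
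$$G_m(p,\rho)\le p-wq(e^\lambda-m)\qquad\text{for }\rho=w\,\mathrm{kl}(e^\lambda q\Vert q).$$
As $q\to0$, this value of $\rho$ satisfies
$$\rho\sim wq(\lambda e^\lambda-e^\lambda+1)=\lambda wq(e^\lambda-m).$$
The expansion follows. ∎

### A.5 Proof of Lemma 7.3

We perturb $x^2/2$ in two ways. Nested perturbations near zero hide the minimizer. Randomly placed shortcuts along the trajectories of Gradient Descent lead directly to it.

**Step 1: Bumps.** Fix $\chi\in C^\infty(\mathbb R)$ that vanishes outside $(-1,1)$ and satisfies $\chi(x)=x$ on $[-\frac12,\frac12]$. Choose $c_0\in(0,\frac14]$ with $c_0\sup|\chi''|\le\frac14$. Define
$$b_{z,\delta,g}(x)=g\,\delta\,\chi\big((x-z)/\delta\big).$$
This function vanishes outside $(z-\delta,z+\delta)$ and has slope $g$ on $[z-\frac\delta2,z+\frac\delta2]$. If $|g|\le c_0\delta$, its second derivative is at most $\frac14$ in absolute value.

**Step 2: Step-sizes and windows.** For $j=1,\dots,n$, set
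$$\omega=\frac1{10nM},\qquad\sigma=\frac{c_0\omega}{10},\qquad\sigma_j=\sigma\,2^{j/(nM)},\qquad\tau_j=1-\sigma_j .$$
Then $\sigma_j\le2\sigma\le1/200$. On $x^2/2$, Gradient Descent with step-size $\tau_j$ visits the points $y_{j,k}=\sigma_j^k$.

For $1\le k\le M$ we have $y_{j,k}\in(\sigma^k,2\sigma^k]$. Any two of these $nM$ points therefore differ by a factor of at least $2^{1/(nM)}$, which exceeds $(1+\omega)/(1-\omega)$. So the *windows*
$$V_{j,k}=\big((1-\omega)y_{j,k},\,(1+\omega)y_{j,k}\big)$$
are pairwise disjoint. None of them contains $1$.

**Step 3: The hidden minimizer.** Let $U_1,\dots,U_K$ be independent and uniform on $[-1,1]$. Set
$$\delta_l=\sigma^{M+1}\Big(\frac{c_0\eta}{2K}\Big)^l,\qquad z_0=0,\qquad z_l=z_{l-1}+c_0\delta_{l-1}U_l,\qquad J_l=(z_l-\delta_l,z_l+\delta_l).$$
Since $c_0\delta_l+\delta_{l+1}\le\delta_l/2$, we have $J_{l+1}\subset[z_l-\frac{\delta_l}2,z_l+\frac{\delta_l}2]$. The interval $J_0$ meets no window. For $l=0,\dots,K$, define
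$$f_l(x)=\frac{x^2}2+\sum_{i<l}b_{z_i,\,\delta_i,\,z_i-z_{i+1}}(x).$$
These functions have three properties:

- $f_l$ depends only on $U_1,\dots,U_l$;
- $f_K$ and $f_l$, and their derivatives, agree outside $J_l$;
- $f_l'(x)=x-z_l$ on $J_l$, because the slopes telescope.

Put $x^*=z_K$.

**Step 4: Shortcuts.** Given a set of *marked* pairs $(j,k)$, define
$$f=f_K+\sum_{(j,k)\text{ marked}}b_{y_{j,k},\,\omega y_{j,k},\,g_{j,k}},\qquad g_{j,k}=\frac{\sigma_jy_{j,k}-x^*}{\tau_j}.$$
Since $|x^*|<\sigma^{M+1}\le\sigma y_{j,k}$, we have $|g_{j,k}|\le4\sigma y_{j,k}\le c_0\omega y_{j,k}$. So every bump in $f$ satisfies the slope condition of Step 1.

At each point, at most one bump has a non-zero second derivative. Hence $\frac34\le f''\le\frac54$. Also $f'(x^*)=0$. With $\mathrm{tol}=\delta_K/2$, only points of $J_K$ can pass the stopping test.

A gradient step of size $\tau_j$ sends $1$ to $y_{j,1}$. It sends $y_{j,k}$ to $y_{j,k+1}$ if $(j,k)$ is unmarked. If $(j,k)$ is marked, it sends $y_{j,k}$ to
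$$y_{j,k}-\tau_j(y_{j,k}+g_{j,k})=x^* .$$
Let $I_j$ be the least $k$ for which $(j,k)$ is marked, or $\infty$ if there is none. Then $T(\tau_j,f)\le1+I_j$.

**Step 5: The distributions.** Under a reference distribution $P_0$, draw a type $r$ with probability $w_r$, and mark each pair independently with probability $h_r$. The variables $U_l$ are independent of the type and the marks. We may reveal all these variables to the learner for the training instances.

Define $P_j$ by the density
$$\frac{dP_j}{dP_0}=\frac{F_r(I_j)}{\mathrm{Geo}_M(h_r)(I_j)}.$$
Under $P_j$ the type still has law $(w_r)$, and given the type, $I_j$ has law $F_r$. This proves a).

**Step 6: Learners under $P_0$.** Here the data and the seed are independent of the new instance, so we condition on them.

Consider a fictitious run in which the query at $x^{(l)}$ is answered using $f_l$ in place of $f$. In this run, $x^{(l)}$ depends only on $U_1,\dots,U_{l-1}$. Hence, for $1\le l\le K$,
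$$\mathbb P\{x^{(l)}\in J_l\}\le\frac{\delta_l}{c_0\delta_{l-1}}=\frac\eta{2K}.$$

The fictitious run is independent of the type and the marks. Its points $x^{(1)},\dots,x^{(k)}$ meet at most $k$ windows. They therefore avoid all marked windows with probability at least $\sum_rw_r(1-h_r)^k$.

Suppose that they avoid all marked windows and that $x^{(l)}\notin J_l$ for all $l\le k$. Then all answers up to step $k$ are also correct for $f$. By induction, the real run produces the same points. None of them lies in $J_K$, since $J_K\subset J_l$, and so $\hat T>k$. Under $P_0$ we thus have
$$\mathbb P\{\hat T>k\}\ge\sum_rw_r(1-h_r)^k-\eta/2.\tag{10}$$

**Step 7: The mixture of the $P_j$ is close to $P_0$.** Let $L_j$ be the density of $P_j^{\otimes(N+1)}$ with respect to $P_0^{\otimes(N+1)}$. Under the latter measure, and given the $N+1$ types, the variables $L_1,\dots,L_n$ are independent with mean one.

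Choose $\rho'$ strictly between the two sides of (4). Put $L_j'=L_j\mathbf 1\{L_j\le e^{\rho'N}\}$ and
$$\beta_N=\mathbb E_0[L_j-L_j']=P_j^{\otimes(N+1)}\{\log L_j>\rho'N\}.$$
Under $P_j^{\otimes(N+1)}$, the variable $\log L_j$ is a sum of $N+1$ bounded i.i.d. terms. Their law depends on neither $j$ nor $N$, and their mean is the left-hand side of (4). The law of large numbers gives $\beta_N\to0$.

Given the types, the variance of $n^{-1}\sum_jL_j'$ is at most $e^{\rho'N}/n$. The triangle and Cauchy–Schwarz inequalities now yield
$$\mathbb E_0\Big|\frac1n\sum_{j=1}^nL_j-1\Big|\le2\beta_N+\sqrt{e^{\rho'N}/n}\longrightarrow0 .$$
For large $N$, the probabilities of any event under $P_0^{\otimes(N+1)}$ and under $n^{-1}\sum_jP_j^{\otimes(N+1)}$ therefore differ by at most $\eta/2$. This remains true after adding an independent seed. Together with (10), it proves b). ∎

### A.6 Proof of Theorem 7.2

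In each part, the estimate for the benchmark holds for every $j$, and the estimate for the learner holds on average over $j$. Both therefore hold for some $j$. It suffices to prove i) and ii) with a fixed multiple of $\eta$ in place of $\eta$, and we may assume $\eta<1$.

*Part i).* By Lemma 3.2, choose $a$ with $\rho_a<\rho$ and $-\gamma-\psi(1-a)\ge\Psi(\rho)-\eta$.

Let $X$ have density proportional to $x^{-a}e^{-x}$ on $(0,B]$. As $B\to\infty$, we have $\mathbb E\log X\to\psi(1-a)$. The divergence of the law of $X$ from that of $E$ is
$$-a\,\mathbb E\log X-\log\int_0^Bx^{-a}e^{-x}\,dx,$$
which tends to $\rho_a$. Fix $B$ so that this divergence is less than $\rho$ and $\mathbb E\log X\le\psi(1-a)+\eta$. By monotone convergence, we can then fix $M$ so large that $s=B/M$ satisfies
$$\mathbb E\log(X+2s)\le\psi(1-a)+2\eta .$$

Use a single type with $h=1-e^{-s}$, and let $F$ be the law of $\lceil X/s\rceil$. Consider the map $x\mapsto\lceil x/s\rceil$, with values above $M$ replaced by $\infty$. It sends the law of $X$ to $F$ and the law of $E$ to $\mathrm{Geo}_M(h)$. So (4) holds by the data-processing inequality. By Lemma 7.3 a), we have $T(\tau_j,\mathfrak S)\le M+1$ and
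$$\mathbb E\log T(\tau_j,\mathfrak S)\le\mathbb E\log(2+X/s)\le\psi(1-a)-\log s+2\eta.\tag{11}$$

For the learner, note that
$$\sum_{k\ge1}\log\big(1+\tfrac1k\big)e^{-sk}=\mathbb E\log\lceil E/s\rceil\ge-\gamma-\log s .$$
Choose $K$ so that the terms with $k>K$ sum to at most $\eta$. Apply Lemma 7.3 b) with error $\eta/(1+\log(K+1))$. This gives
$$\mathbb E\log\hat T\ge\sum_{k\le K}\log\big(1+\tfrac1k\big)\,\mathbb P\{\hat T>k\}\ge-\gamma-\log s-2\eta .$$
Subtracting (11) leaves at least $\Psi(\rho)-5\eta$.

*Part ii).* By continuity of $G_m$, there is a family $(w_r,p_r,q_r)$ with
$$\sum_rw_rp_r\ge p,\qquad\sum_rw_r\,\mathrm{kl}(p_r\Vert q_r)<\rho,\qquad\sum_rw_r\big(1-(1-q_r)^m\big)\le G_m(p,\rho)+\eta .$$
Set $M=t-1$ and $K=mt$, and define $h_r$ by $(1-h_r)^M=1-q_r$. Obtain $F_r$ from $\mathrm{Geo}_M(h_r)$ by rescaling the mass on $\{1,\dots,M\}$ to $p_r$ and putting the rest at $\infty$. The divergence between these two laws is $\mathrm{kl}(p_r\Vert q_r)$, so (4) holds.

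Lemma 7.3 gives $\mathbb P\{T(\tau_j,\mathfrak S)\le t\}\ge p$ and
$$\mathbb P\{\hat T\le mt\}\le\sum_rw_r\big(1-(1-q_r)^{mt/(t-1)}\big)+\eta .$$
For large $t$, this is at most $G_m(p,\rho)+3\eta$.

*Part iii).* For $k\in\mathbb N$, take $M=1$, $K=k$ and two types, with $F_1$ and $F_2$ concentrated at $1$. Set
$$h_1=\frac1{2k},\qquad w_1=\min\Big\{\frac12,\frac\rho{3\log(2k)}\Big\},\qquad h_2=e^{-\rho/3}.$$
The left-hand side of (4) is at most $2\rho/3$, and $T(\tau_j,\mathfrak S)\le2$ almost surely.

Since $(1-h_1)^k\ge\frac12$, Lemma 7.3 b) with error $w_1/4$ gives $\mathbb P\{\hat T>k\}\ge w_1/4$. Hence $\mathbb E[c(\hat T)]\ge c(k)w_1/4$. By the growth assumption on $c$, this exceeds $1/\eta$ for a suitable $k$. ∎
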